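\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\def\E{{\bf E}}
\def\P{{\bf P}}
\def\R{{\mathbb R}}
\def\II{\mbox{\bf 1}}
\def\e{{\bf e}}
\def\eps{\varepsilon}
\def\RR{{\mathcal R}}
\def\EE{{\mathcal E}}
\def\Ub{\overline U}
\def\beq{\begin{equation}}
\def\eeq{\end{equation}}

\title{\bf Efficiency of Threshold Strategies in Investment Timing: Four Cost Factors versus Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
\noindent{\bf Abstract:}
We consider the perpetual investment timing problem in which the cost is a sum of $n$ correlated geometric Brownian motions. A threshold strategy invests when the net present value first reaches a fixed level. For $n\le4$ we prove that the best threshold, chosen for the given initial state, earns an absolute fraction of the optimal value, whatever the drifts, volatilities, correlations and discount rate. For $n\ge5$ there is no such fraction, even if entrance times to arbitrary half-spaces are allowed. For every $n$ the optimal value exceeds that of the best threshold by a factor of at most $C(n+\log(1/\omega))$, where $\omega$ is the probability that the random shocks of all the factors are non-positive. The order $n$ is attained by independent factors, and the order $\log(1/\omega)$ by five correlated ones.
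\end{quote}

\section{Introduction}

Let $X_t=(X^1_t,\dots,X^n_t)$, $t\ge0$, be a geometric Brownian motion:
\beq\label{model}
X^i_t=x_i\exp(m_it+N^i_t),\qquad x_i>0,\quad m_i\in\R,
\eeq
where $N_t$ is a centered Brownian motion in $\R^n$ with an arbitrary, possibly degenerate, covariance matrix. For a discount rate $\rho>0$ we study the optimal stopping problem
\beq\label{optstop}
U(x)=\sup_\tau \E\, g(X_\tau)e^{-\rho\tau}\II_{\{\tau<\infty\}},
\eeq
mainly for the payoff
\beq\label{basket}
g(x)=1-x_1-\dots-x_n .
\eeq
This is the investment timing problem for a project of unit value whose cost has $n$ random components (factors). It is also the problem of exercising a perpetual American basket put.

For $n=1$ it is optimal to stop when the payoff reaches a certain level \cite{MS,DP}. The reasons for such a threshold structure in one dimension are well understood. Arkin and Slastnikov \cite{AS,AS2} gave necessary and sufficient conditions for it in the case of diffusions, and Lin and Yao \cite{LY} established it for L\'evy processes and monotone log-concave payoffs.

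For $n\ge2$, Olsen and Stensland \cite{OS} found a half-space of prices contained in the stopping set, and Hu and {\O}ksendal \cite{HO} conjectured that the two sets coincide. This was disproved by Christensen and Irle \cite{CI} and by Nishide and Rogers \cite{NR}. The optimal boundary is described by a nonlinear integral equation (Christensen and Salminen \cite{CS}; see also \cite{DF}), and no general explicit solution is known.

For such situations the variational approach of \cite{AS} proposes to fix the initial state, to choose a one-parametric family of regions, and to maximize only over the exit times from these regions. The most natural family is formed by the level sets of the payoff. It leads to the problem
\beq\label{var}
V(x)=\sup_{p>0}\E\, g(X_{\tau_p})e^{-\rho\tau_p}\II_{\{\tau_p<\infty\}},\qquad
\tau_p=\inf\{t\ge0:\ g(X_t)\ge p\}.
\eeq
No estimate of the loss caused by such a restriction is given in \cite{AS}, and the results of \cite{CI,NR} only show that a loss occurs. Simple investment rules have been examined numerically in one-factor models \cite{McD}. Guarantees for a single threshold are classical for independent observations (Samuel-Cahn \cite{SC}; see \cite{GMZ} for recent sharp results), but they do not apply to diffusions. We know of no earlier bound on $U/V$, for any $n\ge2$, that is uniform in the parameters of (\ref{model}).

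The present paper finds the worst-case order of this ratio. For the payoff (\ref{basket}), \emph{the ratio $U/V$ is bounded over all models (\ref{model}) if and only if $n\le4$}. Starting from five factors it is governed by $n$ and by the orthant probability
\beq\label{omega}
\omega=\P\{N^1_1\le0,\dots,N^n_1\le0\},
\eeq
which depends only on the correlations. Our upper bounds remain valid when $U$ is replaced by the reward of an investor who knows the whole future. The absolute constants in them are large, and we make no attempt to optimize them.

Two known ideas underlie the proofs. The first is that choosing a threshold is a monopoly pricing problem, with $\E e^{-\rho\tau_p}$ as the demand curve \cite{DPS}. A single price performs badly when demand is of order $1/p$ over a long range; this is the `equal-revenue' distribution of mechanism design (see, e.g., \cite{HR}). The second is the decomposition of hitting probabilities into spatial scales, as in Wiener's test \cite{IM}. The main work is to decide when the level sets of a sum of exponentials can produce the demand $1/p$.

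The rest of the text has the following plan. Section 2 collects estimates for hitting convex sets. In Section 3 we prove the bound $C(n+\log(1/\omega))$ for a class of concave payoffs containing (\ref{basket}). Section 4 gives the uniform bound for four factors. In Section 5 we construct the examples with five factors and with independent factors, and apply the results to real options.

Throughout, $c$ and $C$ denote positive \emph{absolute} constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We omit the argument $x$ in $U$ and $V$.

\section{Threshold strategies and hitting of convex sets}

We call a payoff $g:(0,\infty)^n\to\R$ \emph{admissible} if it is bounded above, positive somewhere, non-increasing in each $x_i$, and concave as a function of $(\log x_1,\dots,\log x_n)$. The payoff (\ref{basket}) is admissible.

\subsection{The maximum of the payoff}

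Let $\zeta$ be an exponential time with rate $\rho$, independent of $X$. Put
$$
M=\max_{t\le\zeta}g(X_t),\qquad H(p)=\E e^{-\rho\tau_p}=\P\{M\ge p\},\qquad
\Ub=\E M^+=\int_0^\infty H(p)\,dp .
$$

{\bf Lemma 1.} {\it We have $V=\sup_{p>0}pH(p)$ and
$$
V\le U\le\E\sup_t e^{-\rho t}g^+(X_t)\le\Ub .
$$
If for some $s>0$ and $L\ge3$
\beq\label{tail}
H(p)\le L\,\frac Vs\,e^{-p/(2s)}\quad\mbox{for all } p>0,
\eeq
then $\Ub\le CV\log L$.}
\medskip

{\sc Proof.} By continuity of paths, $\tau_p$ earns $pH(p)$ for $p\ge g(x)$, and it earns $g(x)$ for smaller $p$. Given the path of $X$, the conditional mean of $M^+$ is at least $e^{-\rho t}g^+(X_t)$ for each $t$. This proves the first assertions. For the last one, use $H(p)\le V/p$ on $[s/L,\,2s\log L]$ and (\ref{tail}) outside this interval. We obtain $\Ub\le V(3+\log(2L\log L))$. $\square$
\medskip

If random variables $M_k$ are uniformly bounded above and $\limsup M_k^+\le M^+$ a.s., then
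\beq\label{usc}
\limsup_k\ \sup_{p>0}p\,\P\{M_k\ge p\}\le\sup_{p>0}p\,\P\{M\ge p\}.
\eeq
To see this, apply Fatou's lemma along a convergent sequence of almost optimal levels.

Now add to $N_t$ a small multiple of an independent standard Brownian motion in $\R^n$. The new orthant probability is at least $2^{-n}\omega$, and the new maximum converges to $M$ as the multiple tends to zero. By (\ref{usc}), it suffices to prove the upper bounds of Sections 3 and 4 for a non-degenerate covariance. We may also assume $n\ge4$. Indeed, before the perturbation one can add constant factors on which the payoff does not depend or, for the payoff (\ref{basket}), split a factor into equal parts.

So let $X^i_t=x_ie^{\xi_i(Y_t)}$, where $\xi_1,\dots,\xi_n$ are linearly independent linear forms, $Y_t=W_t+\mu t$, and $W$ is a standard Brownian motion in $\R^n$ starting at $0$. By Brownian scaling we may assume
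$$
|\mu|^2+2\rho=1 .
$$
From now on we regard $g$ as a concave function of $y\in\R^n$. The sets $K_p=\{y:\,g(y)\ge p\}$ are closed and convex. They satisfy $K_p+\Gamma\subset K_p$, where $\Gamma=\{\xi_1\le0,\dots,\xi_n\le0\}$, and $\omega=\P\{W_1\in\Gamma\}$.

\subsection{Green function and hitting probabilities}

The Green function of $Y$ with discount rate $\rho$ is
$$
G(y)=\int_0^\infty(2\pi t)^{-n/2}e^{-|y-\mu t|^2/(2t)-\rho t}\,dt=e^{-d(y)}\gamma(|y|),\qquad d(y)=|y|-\mu\cdot y .
$$
By the standard integral formula for the Bessel function $K_{n/2-1}$,
\beq\label{gamma}
\gamma(r)={\rm const}(n)\; r^{2-n}\int_0^\infty e^{-u}\,[u(u+2r)]^{(n-3)/2}\,du .
\eeq
In particular, $\gamma$ decreases and $\gamma(r/t)\le t^{n-2}\gamma(r)$ for $t\ge1$.

The function $d$ is non-negative, convex and positively homogeneous, with compact sublevel sets. For $t\ge0$,
\beq\label{action}
|y-\mu t|^2+2\rho t^2=2t\,d(y)+(|y|-t)^2 .
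\eeq
The square root of the left-hand side is a norm of $(y,t)$. Apply the triangle inequality to $(y,|y|)$ and $(z,|z|)$, where $z\ne0$, and divide by $\sqrt{2|z|}$. This gives
\beq\label{mid}
\sqrt{2\,d\bigl((y+z)/2\bigr)}\le\sqrt{d(z)}+\sqrt{d(y)\,|y|/|z|}\,.
\eeq

For a closed set $F$ let $H(F)=\E e^{-\rho\tau_F}$, where $\tau_F$ is the entrance time of $Y$ to $F$. Thus $H(p)=H(K_p)$. Write $G(F)=\int_FG(y)\,dy$. For a convex body $A$ (a compact convex set with interior points) of volume $|A|$ put
$$
\kappa(A)=|A|/G(A-A).
$$

{\bf Lemma 2.} {\it

\emph{i)} $\kappa$ is translation invariant, and $\kappa(tA)\le t^n\kappa(A)$ for $t\ge1$.

\emph{ii)} $H(A)\ge\kappa(A)\inf_AG$, and $H(F)\le8^n\kappa(A)\sup_FG$ for every closed $F\subset A$.

\emph{iii)} $H(F)\le\exp(-\min_Fd)$ for every closed convex set $F$.}
\medskip

{\sc Proof.} i) The set $D=A-A$ satisfies $D\subset tD$.

ii) By the strong Markov property, $G(A)\le H(A)\sup_{z\in A}G(A-z)\le H(A)G(D)$. This gives the first inequality.

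For the second we may assume $0\notin F$. Let $\nu$ be the $\rho$-equilibrium measure of $F$ (see \cite[Ch.~II]{Ber}). It is carried by $F$, its potential $\int G(y-z)\,\nu(dy)$ is at most $1$ for all $z$, and this potential equals $H(F)$ at $z=0$. Integration over $z\in A-D$ gives $\nu(F)G(D)\le|A-D|\le2^n|D|$. It remains to use the Rogers--Shephard inequality $|A-A|\le\binom{2n}n|A|$, see \cite{RS}.

iii) Suppose the minimum is attained at $z\ne0$, and let $\theta=\nabla d(z)=z/|z|-\mu$. Then $\theta\cdot y\ge\theta\cdot z=d(z)$ on $F$, and $e^{\theta\cdot Y_t-\rho t}$ is a positive martingale. $\square$

\section{Any number of factors. A logarithmic bound}

{\bf Theorem 1.} {\it For every model (\ref{model}) with $\omega>0$, every $\rho>0$ and every admissible payoff,
$$
U\le\Ub\le C\,\bigl(n+\log(1/\omega)\bigr)\,V .
$$}

We begin with the part of $K_0$ that is easiest to reach. Let $\delta=\min_{K_0}d=d(z_0)$, where $z_0\in K_0$. For $j\ge1$ put
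$$
A^j=K_0\cap\{d\le\delta+jn\},\qquad F_j=A^j\cap\{d\ge\delta+(j-1)n\},
$$
and let $A=A^1$, $s_*=\max_Ag$. The sets $F_j$ with integer $j$ cover $K_0$. Convexity of $d$ and concavity of $g$ give
\beq\label{hom}
A^j\subset z_0+j(A-z_0),\qquad g\le js_*\ \mbox{ on }A^j .
\eeq
Hence $A$ is a convex body and $s_*>0$.

Let $z_-$ and $z_+$ be points of $A$ with the least and the greatest norm, and let $r_\pm=|z_\pm|$. We claim that
\beq\label{inner}
|y|\ge r_-/(6j)\quad\mbox{for }y\in A^j .
\eeq
Indeed, if $|y|<r_-$, then $(y+z_-)/2$ lies in $K_0\setminus A$, so $d>\delta+n$ at this point. Since $d(y)\le j(\delta+n)$, inequality (\ref{mid}) yields $j|y|/r_->(\sqrt2-1)^2>1/6$.
\medskip

{\bf Lemma 3.} {\it If $r_+\le100\,r_-$, then $\Ub\le CnV$. If $r_+>100\,r_-$, then $\delta\le2n$.}
\medskip

{\sc Proof.} Let $r_+\le100\,r_-$. Contract $A$ by the factor $1/2$ towards a point of $A$ where $g=s_*$. The image lies in $A\cap K_{s_*/2}$, so by Lemma 2
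$$
2V/s_*\ge H(s_*/2)\ge2^{-n}\kappa(A)\,e^{-\delta-n}\gamma(r_+).
$$
On the other hand, (\ref{hom}), (\ref{inner}) and Lemma 2 give
$$
H(F_j)\le(8j)^n\kappa(A)\,e^{-\delta-(j-1)n}(600j)^n\gamma(r_+).
$$
Therefore $H(F_j)\le(Cj^2e^{-j})^nV/s_*\le C^ne^{-j/2}V/s_*$. By (\ref{hom}), the set $K_p$ meets $F_j$ only if $j\ge p/s_*$. Summing over such $j$, we get (\ref{tail}) with $s=s_*$ and $L=C^n$, and Lemma 1 applies.

If $r_+>100\,r_-$, then (\ref{mid}) with $y=z_-$, $z=z_+$ gives $\sqrt{2\delta}\le1.1\sqrt{\delta+n}$. Hence $\delta\le2n$. $\square$
\medskip

{\sc Proof of Theorem 1.} By Lemma 3 we may assume $d\le3n$ on $A$. For $p>s_*$, (\ref{hom}) shows that $d\ge p/s_*$ on $K_p$. So Lemma 2 iii) gives $H(p)\le e^{1-p/s_*}$ for all $p>0$.

Let $z\in A$ and $g(z)=s_*$. If $z=0$, then $H(s_*)=1$. Otherwise put $t=|z|$ and $b=(z-\mu t)/\sqrt t$. By (\ref{action}), $|b|^2+2\rho t\le6n$. The Cauchy--Schwarz inequality gives
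$$
\omega=\E\,\II_{\{W_1\in b+\Gamma\}}e^{b\cdot W_1-|b|^2/2}\le\P\{W_1\in b+\Gamma\}^{1/2}e^{|b|^2/2}.
$$
Since $z+\Gamma\subset K_{s_*}$, we obtain
$$
V/s_*\ge H(s_*)\ge e^{-\rho t}\,\P\{W_1\in b+\Gamma\}\ge e^{-6n}\omega^2 .
$$
Thus (\ref{tail}) holds with $L=e^{6n+1}\omega^{-2}$, and Lemma 1 completes the proof. $\square$

\section{Four factors. A uniform bound}

When the payoff is linear in prices and there are at most four factors, the dependence on correlations disappears.
\medskip

{\bf Theorem 2.} {\it There is an absolute constant $C$ such that, for the payoff (\ref{basket}), every model (\ref{model}) with $n\le4$ and every $\rho>0$,
$$
U\le\Ub\le C\,V .
$$}

In this section $n=4$. By Lemma 3 we may assume $r_+>100\,r_-$, so that $d\le12j$ on $A^j$. Formula (\ref{gamma}) gives
$$
\gamma(r)\asymp\frac1{r\,\ell(r)},\qquad\mbox{where }\ \ell(r)=\min(r,\sqrt r).
$$
Note that $\sqrt t\,\ell(r)\le\ell(tr)\le t\,\ell(r)$ for $t\ge1$.

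\subsection{Decomposition into scales}

Put $R=|z_+-z_-|$ and $\e=(z_+-z_-)/R$. Then $0.99\,r_+\le R\le1.01\,r_+$, and $K_0$ contains the \emph{axis} $\{z_-+t\e:\ 0\le t\le R\}$.

The direction $\e$ is close to the drift. Indeed, let $\e'=z_+/r_+$. By (\ref{action}) we have $|\e'-\mu|^2+2\rho\le24/r_+$ and $|z_--r_-\mu|^2\le24r_-$. Hence $|R\e-(r_+-r_-)\e'|\le C\sqrt R$, which implies $|\e-\e'|\le C/\sqrt R$. Therefore
\beq\label{dir}
|\e-\mu|^2+\rho\le C/R .
\eeq
Using (\ref{action}) again, we get
\beq\label{near}
d(t\e+u)\le C(1+|u|^2/t)\qquad\mbox{for }0<t\le R,\ u\in\R^4 .
\eeq

Complete $\e$ to an orthonormal basis $\e,\e_2,\e_3,\e_4$. For $r>0$ define
$$
Q_r=\{y:\ |y\cdot\e|\le r,\ \ |y\cdot\e_i|\le\ell(r),\ i=2,3,4\},\qquad A_r=K_0\cap(z_-+Q_r),
$$
$$
s(r)=\max_{A_r}g>0,\qquad w(r)=\gamma(r)\kappa(A_r).
$$
One may think of $s(r)$ as the payoff available at scale $r$, and of $w(r)$ as the chance of getting it. Let $\RR$ be the set of those numbers $2^{-k}R$, $k=0,1,\dots$, that are at least $10\,r_-$. Put
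$$
\Sigma(p)=\sum_{r\in\RR:\ s(r)\ge p}w(r).
$$

{\bf Lemma 4.} {\it We have $p\min(1,\Sigma(p))\le CV$ for all $p>0$, and
\beq\label{reduce}
\Ub\le V+C\,w(R)s(R)+C\int_0^\infty\min(1,\Sigma(p))\,dp .
\eeq}

{\sc Proof.} For $r\in\RR$ choose $y_r\in A_r$ with $g(y_r)=s(r)$, and put
$$
E_r=\tfrac34(z_-+r\e)+\tfrac18y_r+\tfrac18A_r .
$$
On $E_r$ we have $g\ge s(r)/8$ and $r/2\le(y-z_-)\cdot\e\le r$. By (\ref{near}) and subadditivity of $d$, we also have $G\ge c\gamma(r)$ there.

Take finitely many scales $r=2^{-k}R\in\RR$ with $s(r)\ge p$ and with $k$ of the same parity. Let $S$ be the sum of their weights $w(r)$, and let $E$ be the union of their sets $E_r$. Different sets $E_r$, $E_{r'}$ in this union are at distance at least $\max(r,r')/4$. Hence the potential
$$
\Phi(z)=\sum_r G(E_r-z)/G(A_r-A_r)
$$
satisfies $\Phi\le1+CS$ on $E$, while $\Phi(0)\ge cS$. The strong Markov property gives $H(p/8)\ge H(E)\ge cS/(1+CS)$. Taking the supremum over the choice of scales, we get $H(p/8)\ge c\min(1,\Sigma(p))$. This proves the first assertion.

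Next, let $y\in A^j$ and $|y|\le r$, where $r_-\le r\le2R$. By (\ref{action}) and (\ref{dir}), the component of $y$ orthogonal to $\e$ has length at most
$$
\min\bigl(r,\ \sqrt{24jr}+r|\mu-\e|\bigr)\le C\sqrt j\,\ell(r).
$$
The same is true for $z_-$. Thus
\beq\label{box}
y-z_-\in C\sqrt j\,Q_r\subset Q_{T_jr},
\eeq
where $T_j\ge1$ is a power of two with $T_j\asymp j$.

Let $p>g(0)^+$, so that $0\notin K_p$. By (\ref{inner}), the sets
$$
F_{j,r}=F_j\cap\{r/(120j)\le|y|\le r\},\qquad r\in\RR,
$$
cover $F_j\cap\{0<|y|\le R\}$. Suppose $T_jr\le R$. Then $T_jr\in\RR$ and $F_{j,r}\subset A_{T_jr}$, so Lemma 2 gives $H(F_{j,r})\le Cj^4e^{-4j}w(T_jr)$. Such a set meets $K_p$ only if $s(T_jr)\ge p$. Altogether these sets contribute at most $C\Sigma(p)$ to $H(p)$.

On the remaining part of $F_j$ we have $|y|\ge cR/j^2$. By (\ref{box}) with $j=1$, $r=2R$, and by convexity, $A\subset z_-+C(A_R-z_-)$ and $s_*\le Cs(R)$. So by (\ref{hom}) the set $F_j$ lies in a translate of $CjA_R$, and it meets $K_p$ only if $j\ge cp/s(R)$. By Lemma 2 its remaining part contributes at most $Cj^8e^{-4j}w(R)$. We conclude that
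$$
H(p)\le C\Sigma(p)+Cw(R)e^{-cp/s(R)} .
$$
Since $H\le1$ and $g(0)^+\le V$, integration gives (\ref{reduce}). $\square$
\medskip

Let $b(r)$ be the diameter of the projection of $A_r$ to $\e^\perp$. This function is non-decreasing, and $b(r)\le4\ell(r)$. The next lemma is the place where the dimension four is essential.
\medskip

{\bf Lemma 5.} {\it For $0<r\le r'\le R$ we have $w(r)\le C$ and
$$
\frac{w(r')}{w(r)}\ge\frac c{\log(2r'/r)}\cdot\frac{b(r')/\ell(r')}{b(r)/\ell(r)} .
$$}

{\sc Proof.} Let $D=A_r-A_r$, and let $D'$ be its projection to $\e^\perp$. By John's theorem, $D'$ lies between a centered ellipsoid and its dilation by $\sqrt3$. Denote the semi-axes of this ellipsoid by $a_1\ge a_2\ge a_3$; then $a_1\asymp b(r)$. Since $D$ contains $[-r,r]\e$, convexity gives
$$
\tfrac16\bigl([-r,r]\e+D'\bigr)\subset D\subset[-2r,2r]\e+D' .
$$
In particular, $|A_r|\asymp|D|\asymp ra_1a_2a_3$.

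For $u\in\e^\perp$, the integral $\int_\R G(t\e+u)\,dt$ is the discounted Green function of a three-dimensional Brownian motion with drift. So it is at most $1/(2\pi|u|)$.

For a lower bound, let $0\ne u\in D'/6$ and $T=c\max(|u|,|u|^2)$, with $c$ so small that $T\le r/6$. For $T/2\le t\le T$, (\ref{near}) gives $G(t\e+u)\ge c\gamma(T)\ge c/(T|u|)$. Hence $\int_0^{r/6}G(t\e+u)\,dt\ge c/|u|$. It follows that
$$
G(D)\asymp\int_{D'}\frac{du}{|u|}\asymp a_2a_3\log\frac{2a_1}{a_2},
\qquad
w(r)\asymp\frac{b(r)}{\ell(r)\log(2a_1/a_2)} .
$$
Here the integral over $D'$ is estimated by passing to a box and integrating first along its longest side.

Finally, $A_r\subset A_{r'}\subset z_-+(r'/r)(A_r-z_-)$. So the ratio $a_1/a_2$ grows by a factor of at most $Cr'/r$ when $r$ is replaced by $r'$. The lemma follows. $\square$

\subsection{Two properties of a sum of exponentials}

So far this section has used only concavity of $g$. Now we use its form. Put $\chi(v)=e^v-1-v$. We shall need the elementary bounds
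$$
\chi(v)\ge\tfrac13\min(v^2,|v|)\ \mbox{ for all }v,\qquad
\chi(v)\le\min(v^2,|v|)\ \mbox{ for }v\le1 .
$$

The first property is that $s(r)$ can stall only at a bounded number of levels.
\medskip

{\bf Lemma 6.} {\it There is a set $\EE\supset[1/2,1]$, a union of at most $C$ intervals of the form $[p,Cp]$, such that
$$
\frac{s(r')}{s(r)}\ge c\,\frac{\ell(r')}{\ell(r)}
$$
whenever $0<r\le r'$ and $[s(r),s(r')]\cap\EE=\emptyset$.}
\medskip

{\sc Proof.} Let $\bar x_i$ be the value of the $i$-th factor at $z_-$, and let $s_0=g(z_-)\ge0$. Fix a large absolute constant $\Lambda$. Call a level $p>0$ \emph{regular} if $p\ge\Lambda s_0$ and every index belongs to one of the sets
$$
I=\{i:\ \bar x_i\ge\Lambda p\},\qquad J=\{i:\ \bar x_i\le p/\Lambda\}.
$$
The regular levels form at most five intervals, on each of which $I$ and $J$ are fixed. For a regular $p$ write
$$
g(z_-+y)=s_0+\Psi(0)+l(y)-\Psi(y),
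$$
$$
l=-\sum_{i\in I}\bar x_i\xi_i,\qquad
\Psi=\sum_{i\in I}\bar x_i\chi(\xi_i)+\sum_{i\in J}\bar x_ie^{\xi_i}.
$$
The function $\Psi$ is convex and non-negative, and $s_0+\Psi(0)\le p$. Consider the following system of linear inequalities in $y$:
\beq\label{LP}
\begin{array}{c}
y\in Q_r,\qquad l(y)\ge p,\\[4pt]
|\xi_i(y)|\le\sqrt{6p/\bar x_i}\ \ (i\in I),\qquad \xi_i(y)\le\log(2p/\bar x_i)\ \ (i\in J).
\end{array}
\eeq

\emph{If $s(r)\ge2p$, then (\ref{LP}) is solvable.} Indeed, some $y\in Q_r$ satisfies $l(y)\ge p+\Psi(y)$. For $t=p/l(y)\le1$ we get $l(ty)=p$ and $\Psi(ty)\le t\Psi(y)+\Psi(0)\le2p$. Each term of $\Psi(ty)$ is then at most $2p$. By the lower bound for $\chi$, the point $ty$ solves (\ref{LP}).

\emph{If (\ref{LP}) is solvable, then $s(r)\ge p/200$.} Indeed, for a solution $y$ and $t=1/100$,
$$
g(z_-+ty)\ge tp-24t^2p-\sum_{i\in J}\bar x_i^{1-t}(2p)^t\ge p\,(t-24t^2-8\Lambda^{t-1})\ge p/200,
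$$
provided $\Lambda$ is large.

On each of the five intervals, the matrix of the system (\ref{LP}) does not depend on $p$ or $r$, and it has at most $17$ rows. The cone of non-negative linear dependencies between the rows has at most $2^{17}$ extreme rays, because an extreme ray is determined by its support. By Farkas' lemma, solvability of (\ref{LP}) is therefore equivalent to at most $2^{17}$ inequalities
\beq\label{farkas}
p\le\beta_k(p)+\psi_k(r).
\eeq
Here $\beta_k$ is a non-negative linear combination of the functions $\sqrt{6p/\bar x_i}$, $i\in I$, and $\log(2p/\bar x_i)$, $i\in J$, while $\psi_k$ is a non-negative linear combination of $r$ and $\ell(r)$. Dependencies that do not involve the row $l(y)\ge p$ give inequalities that hold automatically.

Since $\log(2p/\bar x_i)\ge2$ for $i\in J$, the function $\beta_k(p)/\sqrt p$ is non-increasing. So the levels with $p/2\le\beta_k(p)\le p$ lie in an interval $[p_k,4p_k]$. Let $\EE_0$ be the union of all these intervals and of the intervals $[s_0,\Lambda s_0]$, $[\bar x_i/\Lambda,\Lambda\bar x_i]$ and $[1/2,1]$. To obtain $\EE$, enlarge each of them by the factor $400$ at both ends.

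Suppose $[s(r),s(r')]$ misses $\EE$. Then $[s(r)/2,\,400s(r')]$ misses $\EE_0$. Since $s(r)\ge s_0$, the latter interval consists of regular levels with the same $I$. For each $k$, either $\beta_k(p)>p$ on the whole interval, or $\beta_k(p)<p/2$ on the whole interval.

For $p=400s(r')$ the system is not solvable at scale $r'$. So (\ref{farkas}) fails for some $k$. This $k$ is of the second kind, and $\psi_k(r')<400s(r')$. For $p=s(r)/2$ the system is solvable at scale $r$, so the same $k$ satisfies $\psi_k(r)\ge s(r)/4$. Finally, $\psi_k/\ell$ is non-decreasing. This proves the lemma with $c=1/1600$. $\square$
\medskip

The second property is that a thin part of $K_0$ must widen as the payoff grows.
\medskip

{\bf Lemma 7.} {\it Let $0<r\le r'\le R$, $s(r')\le1/2$ and $b(r')<\ell(r)$. Then
$$
b(r')/b(r)\ge c\sqrt{s(r')/s(r)} .
$$}

{\sc Proof.} Consider the sections $S_t=K_0\cap\{(y-z_-)\cdot\e=t\}$ for $0\le t\le r'$. Each contains the point $z_-+t\e$ of the axis. Every point of $S_t$ within distance $\ell(r')$ of the axis belongs to $A_{r'}$, so it is within distance $b(r')<\ell(r')$. By convexity the whole of $S_t$ is within distance $b(r')$ of the axis. In particular, $S_{t/2}\subset A_t$ for $t=r$ and $t=r'$.

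Conversely, any point of $A_t$ has a convex combination with $z_-$ or with $z_-+t\e$ that lies in $S_{t/2}$, and in which this point has weight at least $1/4$. So for $t=r,r'$,
\beq\label{sect}
s(t)/4\le\max_{S_{t/2}}g\le s(t),\qquad b(t)/8\le{\rm diam}\,S_{t/2}\le b(t).
\eeq

Since the sections are bounded, $\Gamma\cap\e^\perp=\{0\}$. Hence the coefficients of the form $\e\cdot y$ in the basis $\xi_1,\dots,\xi_4$ are non-zero and have one sign. Thus $\e\cdot y$ is proportional to $\sum\pi_i\xi_i(y)$, where $\pi_i>0$ and $\sum\pi_i=1$. We may assume $\pi_1\ge1/4$.

On the hyperplane of a section, the quantity $a=-\sum\pi_i\log(X^i/\pi_i)$ is constant. In the variables $v_i=\log(X^i/\pi_i)+a$ we have $\sum\pi_iv_i=0$ and
$$
g=1-e^{-a}\Bigl(1+\sum\pi_i\chi(v_i)\Bigr).
$$
So the maximum of $g$ on the section is $h/(1+h)$, where $h=e^a-1$. The section itself is a translate of the image, under a fixed linear map, of the set
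$$
Z(h)=\Bigl\{v:\ \sum\pi_iv_i=0,\ \ \sum\pi_i\chi(v_i)\le h\Bigr\}.
$$

Use $v_2,v_3,v_4$ as coordinates, and put $k_i(h)=\max(\sqrt{h/\pi_i},\,h/\pi_i)$. For $h\le1$,
$$
\prod_{i=2}^4[-k_i(h)/20,\,0]\ \subset\ Z(h)\ \subset\ \prod_{i=2}^4[-3k_i(h),\,3k_i(h)].
$$
The second inclusion follows from the lower bound for $\chi$. On the first box we have $\pi_i\chi(v_i)\le h/20$ for $i\ge2$. Also $\pi_ik_i(h)\le\sqrt h$, so $0\le v_1\le0.6\sqrt h$ and $\chi(v_1)\le0.36h$. This proves the first inclusion.

For $h\le h'\le1$ we have $k_i(h')\ge\sqrt{h'/h}\;k_i(h)$. Therefore $Z(h')$ contains a translate of $c\sqrt{h'/h}\;Z(h)$.

Let $h,h'$ correspond to $S_{r/2},S_{r'/2}$. By (\ref{sect}), $h\asymp s(r)$, $h'\asymp s(r')$ and $h,h'\le1$. If $h\le h'$, the assertion now follows from (\ref{sect}). If $h>h'$, then $s(r')\le Cs(r)$, and it follows from monotonicity of $b$. $\square$

\subsection{Proof of Theorem 2}

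Let $0<r\le r'\le R$, and suppose $[s(r),s(r')]$ misses $\EE$. Put $T=r'/r$. We claim that
\beq\label{gain}
\frac{s(r')b(r')}{\ell(r')}\ge c\,T^{1/16}\,\frac{s(r)b(r)}{\ell(r)} .
\eeq
Put $r''=T^{-1/4}r'$, so that $r\le r''\le r'$.

If $b(r')\ge\ell(r'')$, then $b(r')/\ell(r')\ge T^{-1/4}\ge T^{-1/4}b(r)/(4\ell(r))$. Lemma 6 gives $s(r')\ge cT^{1/2}s(r)$, and (\ref{gain}) follows.

If $b(r')<\ell(r'')$, apply Lemmas 7 and 6 to the pair $r'',r'$; note that $s(r')<1/2$ because $[1/2,1]\subset\EE$. We get $b(r')\ge c(r'/r'')^{1/4}b(r'')\ge cT^{1/16}b(r)$. Lemma 6 also gives $s(r')/\ell(r')\ge cs(r)/\ell(r)$, and (\ref{gain}) follows again.

Combining (\ref{gain}) with Lemma 5, we obtain
\beq\label{geom}
w(r)s(r)\le C\,T^{-1/16}\log(2T)\;w(r')s(r').
\eeq
Moreover, since $w\le C$, the first assertion of Lemma 4 gives $w(r')s(r')\le CV$ for every $r'\in\RR$.

Divide the scales $r\in\RR$ into at most $C$ groups, according to which interval of $\EE$, or which component of $(0,\infty)\setminus\EE$, contains $s(r)$. Then $\Sigma$ is the sum of the corresponding partial sums $\Sigma_k$, and $\min(1,\Sigma)\le\sum_k\min(1,\Sigma_k)$.

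For a group belonging to a component of $(0,\infty)\setminus\EE$, take its largest scale as $r'$ in (\ref{geom}). The ratios $T$ are distinct powers of two, so
$$
\int_0^\infty\Sigma_k(p)\,dp=\sum_rw(r)s(r)\le Cw(r')s(r')\le CV .
$$
For a group belonging to an interval $[q,Cq]$ of $\EE$, we have $\Sigma_k(p)\le\Sigma(q)$ for all $p$, and $\Sigma_k(p)=0$ for $p>Cq$. By Lemma 4,
$$
\int_0^\infty\min(1,\Sigma_k(p))\,dp\le Cq\min(1,\Sigma(q))\le CV .
$$
Now (\ref{reduce}) gives $\Ub\le CV$. $\square$

\section{When threshold strategies fail}

\subsection{Five factors}

{\bfseries Example. \it With five factors, every half-space strategy may earn an arbitrarily small part of the optimal value.}
\medskip

Let $Z_t$ be a standard Brownian motion in the four-dimensional subspace $\{z\in\R^5:\ \sum z_i=0\}$. Let $B_t$ be an independent one-dimensional Brownian motion, and let both start at zero. Take $\rho=1/2$ and
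\beq\label{five}
X^i_t=\tfrac15\exp(Z^i_t-\eps B_t),\qquad i=1,\dots,5 .
\eeq
The covariance is non-degenerate, the initial payoff is zero, and for small $\eps$ the five costs almost hedge one another.
\medskip

{\bf Theorem 3.} {\it For the model (\ref{five}) with the payoff (\ref{basket}) and all small $\eps>0$,
$$
\omega\ge c\,\eps^4,\qquad U\ge c\,\eps^2\log(1/\eps).
$$
On the other hand, if $\tau$ is the entrance time of $X_t$ to any closed half-space of $\R^5$, then
$$
\E\,g^+(X_\tau)e^{-\rho\tau}\II_{\{\tau<\infty\}}\le C\eps^2 .
$$
In particular, $U/V\ge c\log(1/\eps)$.}
\medskip

{\sc Proof.} We have $\omega\ge\P\{B_1\ge1,\ |Z_1|\le\eps\}\ge c\eps^4$. In the coordinates $y=(Z,B)$,
$$
G(y)={\rm const}\cdot|y|^{-3}(1+|y|)e^{-|y|},\qquad
g=1-e^{-\eps B}\Bigl(1+\tfrac15\sum\chi(Z^i)\Bigr).
$$

\emph{Lower bound.} Consider the thin paraboloid
$$
P=\{\sqrt\eps\le B\le1,\ \ |Z|^2\le\eps B\}.
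$$
On $P$ we have $g\ge1-e^{-4\eps B/5}\ge\eps B/2$. Put $\Phi(y)=G(P-y)$. Then
$$
\Phi(0)\ge c\int_{\sqrt\eps}^1(\eps t)^2t^{-3}\,dt\ge c\,\eps^2\log(1/\eps).
$$

Let $y\in P$ have last coordinate $B$. The part of $P$ below height $2B$ lies in the cylinder $|Z|^2\le2\eps B$. Integrating first along the axis of the cylinder, we see that it contributes at most $C\eps B$ to $\Phi(y)$. The rest of $P$ contributes at most $C\eps^2\log(1/B)\le C\eps B$. Thus $\Phi\le Cg$ on $P$, and the strong Markov property gives
$$
\Phi(0)=\E\,\Phi(Y_{\tau_P})e^{-\rho\tau_P}\II_{\{\tau_P<\infty\}}\le CU .
$$

\emph{Upper bound.} Let $\tau=\inf\{t\ge0:\ q\cdot X_t\le q_0\}$, where $|q|=1$. If $\tau=0$, the payoff is zero. Otherwise, on $\{\tau<\infty\}$ the point $Y_\tau$ lies on the surface $\Pi=\{q\cdot X=q_0\}$.

On $K_0$ we have $B\ge0$, $Z^i\le\eps B+\log5$ and $\sum\chi(Z^i)\le5(e^{\eps B}-1)$. Hence
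$$
g\le\eps B,\qquad|Z|\le C\max(\sqrt{\eps B},\,\eps B)\qquad\mbox{on }K_0 .
$$
So stopping with $B\le\eps$ contributes at most $\eps^2$. For $r=2^k\eps$, $k\ge0$, let $P_r=K_0\cap\{r\le B\le2r\}$, and let $J_r$ be the contribution of the event $Y_\tau\in P_r$.

For $r\le1$, the set $P_r$ lies in a cylinder of length $r$ and radius $a_r=C\sqrt{\eps r}$. The difference body of this cylinder contains a ball of radius $\sqrt{\eps r}$, so the cylinder has $\kappa\le C\eps r^2$. By Lemma 2,
\beq\label{each}
H(P_r)\le C\eps/r,\qquad J_r\le C\eps^2 .
\eeq
For $r>1$, a cylinder of radius $C\sqrt\eps\,r$ gives in the same way $J_r\le C\eps^2r^4e^{-r}$. The sum of these terms is at most $C\eps^2$.

It remains to sum over $r\le1$. Write $q=\bar q\,(1,\dots,1)+q'$, where $\sum q'_i=0$, and put $\beta=|q'|$. Fix a small absolute constant $\eta$. We distinguish three kinds of scales.

1) Scales with $\beta\le a_r$. If they exist and $\eps$ is small, then $|\bar q|\ge1/3$. On $\Pi\cap P_r$,
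$$
g=g_0+q'\cdot X/\bar q,\qquad g_0=1-q_0/\bar q,\qquad|q'\cdot X|\le C\beta a_r .
$$
Since $g\le2\eps r$ on $P_r$, the set $\Pi\cap P_r$ is empty unless $g_0\le C\eps r$. By (\ref{each}),
$$
J_r\le C\eps^2\Bigl(\frac{g_0^+}{\eps r}\,\II_{\{g_0\le C\eps r\}}+\frac\beta{a_r}\Bigr).
$$
Both terms in brackets are bounded and decrease geometrically where they are non-zero. So these scales contribute at most $C\eps^2$.

2) Scales with $a_r\le\eta^2\min(\beta,r)$. Put $a=a_r$ and $b=\eta\min(\beta,r)$, so that $a\le\eta b$. As a function of $y$, the form $q\cdot X$ has second derivatives bounded by $C$ for $|y|\le4$. On $P_r$ its gradient has length at least $c(\beta-Ca)\ge c\beta$. Hence, for small $\eta$, every $y_0\in\Pi\cap P_r$ lies on the boundary of a ball of radius $b$ contained in $\{q\cdot X\le q_0\}$.

Up to time $\tau$ the process stays outside the concentric ball of radius $b'=b-3a$. The Green function of the exterior of this smaller ball with pole $y_0$ is a multiple of
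$$
v(y)=|y-y_0|^{-3}-(b'/b)^3\,|y-y_0^*|^{-3},
$$
where $y_0^*$ is the inverse point of $y_0$ and $3a\le|y_0-y_0^*|\le6a$. We have $v\ge a^{-3}/2$ for $|y-y_0|\le a$, and $v(0)\le Cr^{-3}a/b$. Since $v$ is non-negative and superharmonic outside the smaller ball,
$$
\P\{\tau<\infty,\ |Y_\tau-y_0|\le a\}\le C(a/r)^3\,a/b .
$$
The set $\Pi\cap P_r$ is covered by at most $Cr/a$ balls of radius $a$ centered on it. Therefore
$$
J_r\le C\eps r\,(a/r)^2\,a/b\le C\eps^2\,(a_r/\beta+a_r/r).
$$
Both terms in brackets form geometric progressions bounded by $1$. So these scales also contribute at most $C\eps^2$.

3) The other scales satisfy $\eta^2\beta<a_r<\beta$ or $\eps\le r\le C\eps/\eta^4$. There are at most $C$ of them, and (\ref{each}) applies to each. $\square$
\medskip

Splitting one factor into equal parts extends the example to every $n\ge5$, without changing $\omega$ or the class of half-space strategies. We obtain the exact order of the worst-case loss.
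\medskip

{\bf Corollary 1.} {\it Let $0<\omega_0\le2^{-n}$. Let $L(n,\omega_0)$ be the least constant such that $U\le L(n,\omega_0)V$ for the payoff (\ref{basket}), all $\rho>0$ and all models (\ref{model}) with $\omega\ge\omega_0$. Then
$$
L(n,\omega_0)\asymp\left\{
\begin{array}{ll}
1,&\mbox{\rm for }n\le4,\\[4pt]
\log(1/\omega_0),&\mbox{\rm for }n\ge5.
\end{array}\right.
$$}

{\sc Proof.} Clearly $L(n,\omega_0)\ge1$. The upper bounds follow from Theorems 1 and 2, since $n\log2\le\log(1/\omega_0)$. For $n\ge5$ and small $\omega_0$, apply Theorem 3 with $c\eps^4=\omega_0$. $\square$

\subsection{Independent factors}

The preceding example relies on negative correlations. A large number of factors also causes a loss, even without any correlation.
\medskip

{\bf Theorem 4.} {\it For every $n$ there is a model (\ref{model}) with independent factors, some of them deterministic, such that $U\ge c\,nV>0$ for the payoff (\ref{basket}) and $\rho=1$.}
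\medskip

{\sc Proof.} We may assume $n$ is large. Let $W$ be a standard Brownian motion in $\R^m$, where $m=\lfloor n/2\rfloor$, and let $O$ be the closed negative orthant. The process $e^{-u/2}W_{e^u}$ is a stationary Ornstein--Uhlenbeck process with spectral gap $1/2$. Let $T$ be its first entrance time to $O$ after $u=0$.

We use the near-exponential law of rare entrance times (cf.\ Aldous and Brown \cite{AB}). Let $\theta_1\le\theta_2\le\dots$ and $f_1,f_2,\dots$ be the Dirichlet eigenvalues and normalized eigenfunctions of minus the generator in $\R^m\setminus O$, with respect to the Gaussian measure. Put $\theta=\theta_1>0$. Then $\P\{T>u\}=\sum_ie^{-\theta_iu}\langle f_i,1\rangle^2$, and the Poincar\'e inequality gives $\langle f_1,1\rangle^2\ge1-2\theta$. Consequently,
\beq\label{rare}
1-e^{-\theta u}\le\P\{T\le u\}\le\theta(u+2),
\eeq
and the density of $T$ on $(0,\infty)$ is at least $\theta(1-2\theta)e^{-\theta u}$.

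Also $\P\{T\le1\}\le\P\{\min_{1\le t\le e}W^1_t\le0\}^m$. So $\theta\le e^{-cm}$ for large $m$, and we can choose an integer $k$ with $cm\le k\le m-2$ and $4^k\theta\le1$.

For $j=0,\dots,k$ put $u_j=4^{-j}/\theta\ge1$, $t_j=e^{-u_j}$ and $p_j=4^jp_0$, where $\sum p_j=1$. Take the factors
$$
p_je^{-t/t_j}\ \ (0\le j\le k),\qquad\sigma^{-1}e^{\sigma(t-1)},\qquad\sigma^{-1}e^{\sigma W^i_t}\ \ (1\le i\le m).
$$
There are at most $n$ of them. If necessary, split a deterministic one to get exactly $n$.

Put $a(t)=\sum_jp_j(1-e^{-t/t_j})$. This function increases, and $t_{j+1}/t_j\ge e^3>8$ implies
$$
p_j/2\le a(t_j)<3p_j .
$$

The payoff at time $t$ is less than $a(t)$. It is positive only if $t-1$ and all $W^i_t$ are at most $\sigma^{-1}\log\sigma$. Hence
$$
\limsup_{\sigma\to\infty}M^+\le M_\infty:=\max\{a(t):\ 0\le t\le1,\ W_t\in O\}.
$$
By stationarity and (\ref{rare}), $\P\{M_\infty\ge3p_j\}\le\P\{T\le u_j\}\le3\cdot4^{-j}$. Since $M_\infty\le1<3p_k$, inequality (\ref{usc}) gives $\limsup_{\sigma\to\infty}V\le36p_0$.

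Now stop at the first $t\in[t_0,1]$ with $W_t\in O$, and never stop if there is no such $t$. The payoff is then at least $a(t)-(m+1)/\sigma$. For $j<k$ this time falls in $[t_j,t_{j+1})$ with probability at least $\theta(1-2\theta)e^{-1}(u_j-u_{j+1})\ge c4^{-j}$. Thus $\liminf_{\sigma\to\infty}U\ge ckp_0$, and it remains to take $\sigma$ large. $\square$

\subsection{Application to Real Options}

Let $P_t$ be the present value of a project, and let $C^1_t,\dots,C^n_t$ be the components of its cost. Suppose that together they form a geometric Brownian motion, and that the growth rate $\alpha$ of $\E P_t$ is less than $\rho$. The investor maximizes
\beq\label{invest}
\E\,(P_\tau-C^1_\tau-\dots-C^n_\tau)\,e^{-\rho\tau}\II_{\{\tau<\infty\}} .
\eeq

The usual change of measure with density $e^{-\alpha t}P_t/P_0$ reduces (\ref{invest}), up to the factor $P_0$, to the problem (\ref{optstop})--(\ref{basket}) for $X^i=C^i/P$ with discount rate $\rho-\alpha$. The covariance of the logarithms is unchanged. A threshold strategy becomes a \emph{profitability index rule}: invest when $P_t/(C^1_t+\dots+C^n_t)$ first reaches a given level.
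\medskip

{\bf Corollary 2.} {\it The best profitability index rule for the given initial state earns at least the following fraction of the optimal value in (\ref{invest}):

\emph{i)} $c$, if $n\le4$;

\emph{ii)} $c/n$, if the variables $\log(C^i_1/P_1)$ have non-negative covariances;

\emph{iii)} $c/(n\log(2/\lambda))$, if these variables have positive variances and their correlation matrix has least eigenvalue $\lambda>0$.

\noindent Assertion \emph{i)} fails for every $n\ge5$, and the order $1/n$ in \emph{ii)} cannot be improved.}
\medskip

{\sc Proof.} Assertion i) is Theorem 2. In case ii), Slepian's inequality gives $\omega\ge2^{-n}$. In case iii), the determinant of the correlation matrix is at most $1$, so the standardized vector has density at least $(2\pi)^{-n/2}e^{-|z|^2/(2\lambda)}$. Hence $\omega\ge(\sqrt\lambda/2)^n$. Theorem 1 now gives ii) and iii). The last two claims follow from Theorems 3 and 4 with $P_t\equiv1$. $\square$
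\medskip

{\bf Remark.} {\it All the upper bounds above use concavity of the payoff in the logarithms of the factors. They cover one revenue component and several cost components. They do not cover projects whose revenue is itself a sum of several geometric Brownian motions.}

\end{document}
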